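\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}{Example}

\DeclareMathOperator{\dv}{div}
\newcommand{\M}{\mathrm{M}}
\newcommand{\DM}{\mathrm{DM}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title[Recovery sequences by scaling]{Recovery sequences by scaling for sets of measures with divergences and boundary conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the theorem of Chisholm and Rautenberg on recovery sequences for vector measures with divergences, boundary conditions and total variation bounds. The recovery sequence consists of constant multiples of its limit, so one chain of inequalities settles all cases of the theorem. The differentiability assumptions on the densities of the bounds, and the assumption on their singular parts, are not needed. We also show that the resulting estimate is sharp, and apply it to the stability of optimization problems.
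\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

This note has two aims, both concerning the main result of Chisholm and Rautenberg \cite[Theorem 4.13]{CR}: (i) to prove it by an elementary argument, under a weaker hypothesis, and (ii) to show that this hypothesis cannot be weakened in general, and that it can replace the original ones in the application to optimization.

Vector measures whose divergence is a measure were studied by Chen and Frid \cite{CF} in connection with conservation laws. They also occur as fluxes in sandpile models; see \cite{CR}, and \cite{CR2} for stability with respect to the source term. Given a normed space $X$ of such measures and a non-negative measure $\alpha$, put
\[
\K(\alpha;X):=\{\mu\in X:|\mu|\le\alpha\}.
\]
If $\alpha$ is approximated by measures $\alpha_n$, a \emph{recovery sequence} for $\mu\in\K(\alpha;X)$ is a sequence $\mu_n\in\K(\alpha_n;X)$ with $\|\mu_n-\mu\|_X\to0$. The existence of such sequences is one of the two requirements for set convergence in the sense of Mosco \cite{Mosco}.

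The theorem in \cite{CR} provides recovery sequences when the densities $g_n$ of $\alpha_n$ with respect to $\alpha$ tend to $1$ uniformly and several further conditions hold. Its proof, the only earlier one that we know of, takes $\mu_n=g_n\mu$. It rests on a recovery theorem without divergences, on a product rule together with a verification of the boundary condition \cite[Theorem 4.10 and Lemma 4.11]{CR}, and on separate estimates for measure-valued and for $L^p$ divergences. We multiply $\mu$ by a constant instead, and all of these steps become unnecessary. No result of \cite{CR} is used.

Scaling by a constant is not a new idea. It is a standard device for gradient constraints $|\nabla w|\le\phi_n$ when $\phi_n\to\phi$ uniformly and $\phi_n\ge c>0$, the factor being $c/(c+\|\phi_n-\phi\|_{L^\infty})$. See Rodrigues and Santos \cite[proof of Theorem 2]{RS}, and Menaldi and Rautenberg \cite[Proposition 2.3]{MR}, who refer to earlier work of Hinterm\"uller and Rautenberg. Our contribution is the observation that this device proves the theorem in \cite{CR}. Although $\alpha$ may be singular or vanish on open sets, its density with respect to itself is $1$, and this takes the place of the lower bound $c$.

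After explaining the idea in Section~\ref{sec:formal}, we fix notation in Section~\ref{sec:prelim} and recall the spaces in Section~\ref{sec:spaces}. The theorem is proved in Section~\ref{sec:backward}. Sharpness is treated in Section~\ref{sec:sharp} and optimization in Section~\ref{sec:opt}; the proof of the theorem depends on neither.

\subsection{Formal motivation}\label{sec:formal}
For a smooth multiplier $g$ one has
\[
\dv(g\mu)=g\dv\mu+\nabla g\cdot\mu,
\]
and the conditions on $\nabla g_n$ in \cite{CR} serve to control the last term. The constraint, however, does not force the choice $g=g_n$: any $g$ with $0\le g\le g_n$ gives $|g\mu|\le\alpha_n$. If $g_n\to1$ uniformly, there is room below $g_n$ for a constant close to $1$, and for a constant the last term is absent.

\section{Notation and Preliminaries}\label{sec:prelim}

Throughout, $\Omega\subset\R^N$ is an arbitrary open set and $\mathcal{L}^N$ is the Lebesgue measure. We write $\M(\Omega)$, $\M^+(\Omega)$ and $\M(\Omega)^N$ for the finite Borel measures on $\Omega$ with values in $\R$, $[0,\infty)$ and $\R^N$, respectively. The total variation $|\mu|(B)$ is the supremum of $\sum_i|\mu(B_i)|$ over the countable Borel partitions $\{B_i\}$ of $B$. In particular $|t\mu|=|t|\,|\mu|$ for $t\in\R$. The norm of $\mu$ is $|\mu|(\Omega)$, and an inequality between measures is meant to hold on every Borel set.

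For $\alpha\in\M^+(\Omega)$ and an $\alpha$-integrable function $F$, the measure $B\mapsto\int_BF\dd\alpha$ is denoted by $F\alpha$. The Lebesgue decomposition of $\alpha_n\in\M^+(\Omega)$ with respect to $\alpha$ is written as
\begin{equation}\label{eq:leb}
\alpha_n=g_n\alpha+\alpha_n^s,
\end{equation}
where $\alpha_n^s$ is concentrated on an $\alpha$-null set $S_n$. The two terms are the restrictions of $\alpha_n$ to $\Omega\setminus S_n$ and to $S_n$, so
\begin{equation}\label{eq:pos}
g_n\ge0\quad\alpha\text{-a.e.}\qquad\text{and}\qquad g_n\alpha\le\alpha_n.
\end{equation}

\section{Spaces of Vector Measures with Divergences}\label{sec:spaces}

We recall the four spaces considered in \cite{CR}. The divergence of $\mu\in\M(\Omega)^N$ is the distribution $C_c^\infty(\Omega)\ni\phi\mapsto-\int_\Omega\nabla\phi\cdot\mathrm{d}\mu$.

\begin{definition}
For $1\le p\le\infty$, let
\[
\DM(\Omega):=\{\mu\in\M(\Omega)^N:\dv\mu\in\M(\Omega)\},\qquad
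\M^p(\Omega;\dv):=\{\mu\in\M(\Omega)^N:\dv\mu\in L^p(\Omega)\},
\]
with the norms $|\mu|(\Omega)+|\dv\mu|(\Omega)$ and $|\mu|(\Omega)+\|\dv\mu\|_{L^p(\Omega)}$, respectively.
\end{definition}

Boundary conditions are expressed through the normal trace
\begin{equation}\label{eq:trace}
\mathrm{N}(\phi,\mu):=\int_\Omega\nabla\phi\cdot\mathrm{d}\mu+\int_\Omega\phi\dd(\dv\mu).
\end{equation}

\begin{definition}
Let $\emptyset\ne\Gamma\subset\partial\Omega$. Call $\phi\in C^1(\Omega)\cap C(\overline\Omega)$ \emph{admissible} if $\phi$ and $\nabla\phi$ are bounded and $\phi=0$ on $\overline{\partial\Omega\setminus\Gamma}$. The spaces $\DM_\Gamma(\Omega)$ and $\M^p_\Gamma(\Omega;\dv)$ consist of those $\mu$ in $\DM(\Omega)$ and $\M^p(\Omega;\dv)$, respectively, with $\mathrm{N}(\phi,\mu)=0$ for all admissible $\phi$. They carry the inherited norms. For $\Gamma=\emptyset$ no condition is imposed.
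\end{definition}

If $p>1$ and $\Omega$ has infinite volume, $\phi\dv\mu$ need not be integrable, and we then test only with those $\phi$ for which it is. One could instead make integrability part of the condition; this would change nothing in the present section or the next.

Since $\dv(t\mu)=t\dv\mu$ and $\mathrm{N}(\phi,t\mu)=t\,\mathrm{N}(\phi,\mu)$, each of the four spaces $X$ satisfies
\begin{equation}\label{eq:hom}
t\mu\in X\quad\text{and}\quad\|t\mu\|_X=|t|\,\|\mu\|_X\qquad\text{for all }\mu\in X,\ t\in\R.
\end{equation}
This is the only property of the spaces needed for the main theorem.

\section{Bounded sets of measures and recovery sequences}

Given $\alpha,\alpha_n\in\M^+(\Omega)$ and $g_n$ as in \eqref{eq:leb}, we measure how far $\alpha_n$ falls below $\alpha$ by
\begin{equation}\label{eq:eps}
\eps_n:=\|(1-g_n)^+\|_{L^\infty(\Omega,\alpha)},\qquad\text{where } s^+:=\max\{s,0\}.
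\end{equation}

\subsection{Backward results}\label{sec:backward}
The following is our main result.

\begin{theorem}\label{thm:main}
Let $X$ be one of the four spaces of Section~\ref{sec:spaces}, or any linear subspace of $\M(\Omega)^N$ with any norm. Let $\alpha,\alpha_n\in\M^+(\Omega)$ and $\mu\in\K(\alpha;X)$. Then $\mu_n:=(1-\eps_n)\mu$ satisfies
\[
\mu_n\in\K(\alpha_n;X)\qquad\text{and}\qquad\|\mu_n-\mu\|_X=\eps_n\|\mu\|_X
\]
for every $n$. In particular, $\{\mu_n\}$ is a recovery sequence for $\mu$ whenever $\eps_n\to0$.
\end{theorem}

\begin{proof}
By \eqref{eq:pos} and \eqref{eq:eps} we have $\eps_n\le1$, and $1-\eps_n\le g_n$ holds $\alpha$-a.e. Hence
\[
|\mu_n|=(1-\eps_n)|\mu|\le(1-\eps_n)\alpha\le g_n\alpha\le\alpha_n.
\]
By \eqref{eq:hom}, $\mu_n\in X$ and $\|\mu_n-\mu\|_X=\|-\eps_n\mu\|_X=\eps_n\|\mu\|_X$.
\end{proof}

This contains the theorem of Chisholm and Rautenberg, which we state with all of its original hypotheses.

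\begin{corollary}[{\cite[Theorem 4.13]{CR}}]\label{cor:CR}
Let $\alpha,\alpha_n\in\M^+(\Omega)$ be related by \eqref{eq:leb}, where $\alpha_n^s\to0$ in $\M(\Omega)$, each $g_n$ is bounded and of class $C^1(\Omega)$ with $|\nabla g_n|\in L^1(\Omega,\alpha)$, and $\sup_\Omega|g_n-1|\to0$. Then every $\mu\in\K(\alpha;X)$ has a recovery sequence in each of the following cases.
\begin{itemize}
\item[(i)] $X=\DM(\Omega)$, and $\int_\Omega|\nabla g_n|\dd\alpha\to0$.
\item[(ii)] $X=\M^p(\Omega;\dv)$ with $1\le p\le\infty$, each $\nabla g_n$ vanishes on $\operatorname{supp}\alpha^s$, and $\||\nabla g_n|F^\alpha\|_{L^p(\Omega)}\to0$. Here $\alpha=F^\alpha\mathcal{L}^N+\alpha^s$ is the Lebesgue decomposition of $\alpha$ with respect to $\mathcal{L}^N$.
\item[(iii)] $X=\DM_\Gamma(\Omega)$ under the conditions of $\mathrm{(i)}$, or $X=\M^p_\Gamma(\Omega;\dv)$ under those of $\mathrm{(ii)}$, where in addition $\partial\Omega\neq\emptyset$ and each $g_n$ has a bounded gradient and extends continuously to $\overline\Omega$.
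\end{itemize}
\end{corollary}

\begin{proof}
In every case $\eps_n\le\sup_\Omega|g_n-1|\to0$, so Theorem~\ref{thm:main} applies.
\end{proof}

Of all these hypotheses, only the uniform convergence of $g_n$ was used, and only from below.

\subsection{Sharpness results}\label{sec:sharp}
In the simplest setting, the scaled measure is a nearest point to $\mu$ in $\K(\alpha_n;X)$. Thus neither the hypothesis nor the estimate of Theorem~\ref{thm:main} can be improved in general.

\begin{proposition}\label{prop:sharp}
Let $\Omega=(0,1)$ and $\mu=\alpha=\mathcal{L}^1$, and let $X$ be $\DM(\Omega)$ or $\M^p(\Omega;\dv)$ with $1\le p\le\infty$. For arbitrary $\alpha_n\in\M^+(\Omega)$,
\[
\min\{\|\nu-\mu\|_X:\nu\in\K(\alpha_n;X)\}=\eps_n.
\]
Hence $\mu$ has a recovery sequence if and only if $\eps_n\to0$.
\end{proposition}

\begin{proof}
Since $\|\mu\|_X=1$, the value $\eps_n$ is attained by Theorem~\ref{thm:main}. Now let $\nu\in\K(\alpha_n;X)$, and regard $\sigma:=\dv(\nu-\mu)$ as a finite measure. A distribution on an interval is determined by its derivative up to a constant, so $\nu-\mu=u\mathcal{L}^1$ with $u(x)=c+\sigma((0,x])$. Integrating $|u(x)|\le|u(y)|+|\sigma|(\Omega)$ in $y$ and using H\"older's inequality, we get
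\[
\sup_\Omega|u|\le\|\nu-\mu\|_{\DM(\Omega)}\le\|\nu-\mu\|_X.
\]
Restricting $(1+u)\mathcal{L}^1=\nu\le\alpha_n$ to $\Omega\setminus S_n$ gives $1+u\le g_n$ a.e. Therefore $\eps_n\le\sup_\Omega|u|\le\|\nu-\mu\|_X$.
\end{proof}

\begin{example}
In the setting of Proposition~\ref{prop:sharp}, let $\alpha_n=g_n\mathcal{L}^1$.
\begin{itemize}
\item[(a)] If $g_n(x)=1+n^{-1}\sin(n^2x)$, then $\eps_n\le1/n$ and recovery sequences exist. However, $\int_0^1|g_n'|\dd x\to\infty$. Thus Corollary~\ref{cor:CR} does not apply, and the sequence $g_n\mu$ used in \cite{CR} is unbounded in $X$.
\item[(b)] If $g_n(x)=1-\frac12e^{-n^2(x-1/2)^2}$, then $\alpha_n\to\alpha$ in $\M(\Omega)$, but $\eps_n=1/2$ and $\mu$ has no recovery sequence.
\end{itemize}
\end{example}

\section{Application to optimization problems}\label{sec:opt}

Fix $1<p<\infty$, $f\in L^p(\Omega)$ and a bounded continuous function $\beta\ge0$ on $\Omega$. With $X=\M^p_\Gamma(\Omega;\dv)$, let $\mathbb{P}(\alpha)$ denote the problem
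\[
\min_{\mu\in\K(\alpha;X)}\ \J(\mu):=\frac1p\int_\Omega|\dv\mu-f|^p\dd x+\int_\Omega\beta\dd|\mu|.
\]
We recover \cite[Theorems 5.1 and 5.2]{CR} with no regularity assumption on $g_n$, and with strong convergence of the divergences. Recall that $\mu_n\to\mu^*$ \emph{narrowly} if $\int_\Omega\psi\cdot\mathrm{d}\mu_n\to\int_\Omega\psi\cdot\mathrm{d}\mu^*$ for all bounded continuous $\psi:\Omega\to\R^N$.

\begin{theorem}
Problem $\mathbb{P}(\alpha)$ has a solution for every $\alpha\in\M^+(\Omega)$. Suppose that $\alpha_n\in\M^+(\Omega)$, $\alpha_n\to\alpha$ in $\M(\Omega)$ and $\eps_n\to0$, and let $\mu_n$ solve $\mathbb{P}(\alpha_n)$. Then there is a solution $\mu^*$ of $\mathbb{P}(\alpha)$ such that, along a subsequence, $\mu_n\to\mu^*$ narrowly and $\dv\mu_n\to\dv\mu^*$ in $L^p(\Omega)$.
\end{theorem}

\begin{proof}
Assume at first only that $\alpha_n\to\alpha$ in $\M(\Omega)$, that $\mu_n\in\K(\alpha_n;X)$, and that $\J(\mu_n)$ is bounded. By the Radon--Nikodym theorem $\mu_n=F_n\alpha_n$, and $|\mu_n|=|F_n|\alpha_n$ by \cite[Proposition 1.23]{AFP}. We may therefore take $F_n$ Borel with $|F_n|\le1$ everywhere. Along a subsequence,
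\[
F_n\rightharpoonup F\ \text{ in }L^2(\Omega,\alpha)^N\qquad\text{and}\qquad\dv\mu_n\rightharpoonup h\ \text{ in }L^p(\Omega).
\]
Closed convex sets are weakly closed, so $|F|\le1$ holds $\alpha$-a.e., and $\mu^*:=F\alpha$ satisfies $|\mu^*|\le\alpha$. Moreover,
\[
|\mu_n-F_n\alpha|(\Omega)\le|\alpha_n-\alpha|(\Omega)\to0,
\]
so $\mu_n\to\mu^*$ narrowly, and consequently $\dv\mu^*=h$.

If $\Gamma\ne\emptyset$, passing to the limit in \eqref{eq:trace} gives $\mathrm{N}(\phi,\mu^*)=0$ for every admissible $\phi$ with bounded support. For any other admissible $\phi$ with $\phi h\in L^1(\Omega)$, apply this to $\phi(x)\chi(x/R)$, where $\chi\in C_c^\infty(\R^N)$ and $\chi(0)=1$, and let $R\to\infty$ by dominated convergence. Thus $\mu^*\in\K(\alpha;X)$.

Next, $\int_\Omega\beta\dd|\mu_n|=\int_\Omega\beta|F_n|\dd\alpha+o(1)$. Continuous convex functionals are weakly lower semicontinuous, so
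\begin{equation}\label{eq:lsc}
\int_\Omega\beta\dd|\mu^*|\le\liminf_n\int_\Omega\beta\dd|\mu_n|,\qquad
\|h-f\|_{L^p(\Omega)}\le\liminf_n\|\dv\mu_n-f\|_{L^p(\Omega)}.
\end{equation}
Since $0$ is always feasible, we may apply this to a minimizing sequence with $\alpha_n=\alpha$. This proves existence.

Now let $\mu_n$ solve $\mathbb{P}(\alpha_n)$, with $\eps_n\to0$. The preceding argument applies because $\J(\mu_n)\le\J(0)$. For every $\nu\in\K(\alpha;X)$, Theorem~\ref{thm:main} shows that $(1-\eps_n)\nu$ is feasible for $\mathbb{P}(\alpha_n)$, whence
\[
\J(\mu^*)\le\liminf_n\J(\mu_n)\le\limsup_n\J(\mu_n)\le\lim_n\J\big((1-\eps_n)\nu\big)=\J(\nu).
\]
So $\mu^*$ solves $\mathbb{P}(\alpha)$. The choice $\nu=\mu^*$ gives $\J(\mu_n)\to\J(\mu^*)$, which together with \eqref{eq:lsc} forces $\|\dv\mu_n-f\|_{L^p(\Omega)}\to\|h-f\|_{L^p(\Omega)}$. In the uniformly convex space $L^p(\Omega)$, weak convergence and convergence of the norms imply strong convergence \cite[Proposition 3.32]{Brezis}. Hence $\dv\mu_n\to h$.
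\end{proof}

\section{Conclusion}

The recovery theorem of \cite{CR} follows from the inequality $(1-\eps_n)\alpha\le\alpha_n$ and the homogeneity of the norm, whatever the type of divergence or the set $\Gamma$. The only hypothesis needed is $\eps_n\to0$. For the Lebesgue measure on an interval, with no boundary condition, it is also necessary.

\end{document}
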